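\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\bP}{\mathbf{P}}
\title{On the solution of partially homogeneous nearest-neighbour random walks in the quarter plane by a contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dimitriou reduced the stationary distribution of a partially homogeneous nearest-neighbour random walk in the quarter plane to a Riemann boundary value problem and a finite linear system. We give a simpler proof of this reduction. The boundary value problem is solved in the original variables by a contraction on two circles, with no conformal mapping, singular integral equation or elliptic function. The linear system is shown to have exactly one solution. We assume that the walk is irreducible and positive recurrent and that, in its homogeneous region, it has non-zero drift and can decrease each coordinate and their sum. This includes both cases treated by Dimitriou.

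\medskip\noindent
\textbf{Keywords:} Quarter plane, Partial homogeneity, Stationary distribution, Riemann problem, Alternating method.
\end{abstract}

\section{Introduction}
We study Markov chains on $\mathbb Z_+^2$ that jump from $(n_1,n_2)$ to $(n_1+i,n_2+j)$, $|i|,|j|\le1$, with a probability that depends only on $i$, $j$, $\min(n_1,N_1)$ and $\min(n_2,N_2)$. The thresholds $N_1,N_2\geq1$ cut the quarter plane into a finite rectangle $S_0$, a horizontal strip $S_1$, a vertical strip $S_2$ and a quadrant $S_3$. Such \emph{partially homogeneous} walks describe two queues whose parameters respond to the queue lengths up to a fixed level.

The main result of Dimitriou \cite{D} is that the stationary distribution can be found from one non-homogeneous Riemann boundary value problem and finitely many linear equations. Our purpose is to prove this by elementary means.

\subsection{Related work}
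The analytic theory of walks in the quarter plane goes back to Malyshev \cite{M} and to Fayolle and Iasnogorodski \cite{FI}, and is presented in the books \cite{CB,FIM}. Fayolle, King and Mitrani \cite{FKM} treated partially homogeneous birth-and-death processes. Diagonal steps were added in \cite{D}; see also the later version \cite{D2}.

These works first derive a relation between a function of $x$ and a function of $y$ on the zero set of a kernel. The hard step is to solve it. When South-West steps are present, \cite{D} follows \cite{CB}. One constructs two contours, shows that they are simple and smooth, and maps them conformally onto a third contour, which is itself determined by a non-linear singular integral equation. Without South-West steps, \cite{D} locates the branch points of the kernel and uses Theodorsen's equation to reach a Riemann--Hilbert problem. Alternatively, the kernel curve can be uniformized by elliptic functions \cite{FIM}.

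Several of our ingredients are borrowed. The elimination of the strips is a variant of that in \cite{FKM,D}. The involutions $\xi,\eta$ are Malyshev's, and following their orbits to cancel one error after another is the idea of the compensation approach \cite{AWZ}. Our iteration is a form of the classical alternating method of Schwarz and Neumann. Factorizing a coefficient through its logarithm is the standard way to solve a Riemann problem \cite{G}. Separating $x$ from $y$ on the kernel curve is known as decoupling \cite{BBR,Fr}, and the function $z$ of Section~\ref{plane} is an invariant in the sense of those papers. The uniqueness of summable solutions of the balance equations is classical \cite{Fo}. We have not seen these ideas combined as they are here.

\subsection{Our contribution}
\paragraph{Fundamental contribution}
For irreducible, positive recurrent walks satisfying the non-degeneracy condition (H) of Section~\ref{model}, we prove the following.
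\begin{itemize}
\item The stationary distribution is given by an explicit solution of one scalar boundary value problem, whose constants are the unique solution of a finite linear system (Theorem~\ref{main}). In \cite{D} the equations and unknowns of this system are only counted.
\item After an explicit change of variable, this problem is a classical Riemann problem on a finite union of smooth Jordan curves (Theorem~\ref{planar}). The change of variable is not needed to obtain the distribution.
\end{itemize}
The simplification comes from staying in a bidisc $|x|\le r$, $|y|\le s$ on whose torus the generating function of the steps has modulus at most $\kappa<1$. There, writing a function on the kernel curve as a function of $x$ plus a function of $y$ is a contraction with ratio $\kappa$. Zeros and poles are removed beforehand by finite products of linear factors. This replaces the contours, the conformal mappings, the integral equations and the distinction between the two cases. We use no result from \cite{D} or from the theory of quarter-plane walks.

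\paragraph{Applications}
One formula now covers the adaptive ALOHA network of \cite{D} for every non-zero drift at which it is positive recurrent. We do not reprove the ergodicity criterion that \cite{D} takes from earlier work.

\medskip
Section~\ref{model} fixes the model, and Section~\ref{analysis} proves the reduction. Section~\ref{plane} gives its planar form and Section~\ref{aloha} the application. Three routine proofs are in the appendix.

\section{Model description}\label{model}
We relabel the states as $(m,n)=(n_1-N_1,n_2-N_2)$. Then $S_0=\{m,n<0\}$, $S_1=\{n<0\le m\}$, $S_2=\{m<0\le n\}$, $S_3=\{m,n\ge0\}$, and
\[
p_{i,j}(m,n)=p_{i,j}(\min(m,0),\min(n,0)).
\]
Steps that would leave the state space have probability zero. The transition matrix $\bP$ is irreducible and positive recurrent, with stationary distribution $\pi$. Put $p_{i,j}=p_{i,j}(0,0)$, $E_x=\sum ip_{i,j}$ and $E_y=\sum jp_{i,j}$. We assume
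\begin{equation}\tag{H}
(E_x,E_y)\neq(0,0),\qquad \sum_jp_{-1,j}>0,\qquad \sum_ip_{i,-1}>0,\qquad p_{-1,0}+p_{0,-1}+p_{-1,-1}>0 .
\end{equation}
Positive recurrence then forces one of the drifts to be negative (Appendix~\ref{adrift}). By symmetry we take $E_y<0$.

\begin{remark}
Condition (H) holds in both cases of \cite{D}. Section~3 there assumes $p_{-1,-1}>0$ and $E_x,E_y<0$. Section~4 there has $p_{-1,-1}=0$ and requires four branch points in each variable (its Lemma~2). If (H) fails, one of the two discriminants of the kernel is a square or has a double zero at $0$ or $1$, so that requirement is not met. We do not treat those degenerate walks either.
\end{remark}

We shall use the following fact. Let $\nu$ be an absolutely summable complex array with $|\nu|\le|\nu|\bP$. The two sides have the same sum, so they are equal. By irreducibility,
\begin{equation}\label{zero}
\text{such an array either has no zero entry or is identically zero.}
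\end{equation}
In particular, every absolutely summable solution of $\nu=\nu\bP$ is a multiple of $\pi$.

\section{Analysis}\label{analysis}
\subsection{Generating functions and the functional equation}
Let $\nu$ be an absolutely summable array. Denote by $u$ its restriction to the finite set $\{m,n\le0\}\setminus\{(0,0)\}$, and for $m,n<0$ put
\[
g_n(x)=\sum_{k\ge0}\nu(k,n)x^k,\qquad h_m(y)=\sum_{l\ge0}\nu(m,l)y^l,\qquad G(x,y)=\sum_{k,l\ge0}\nu(k,l)x^ky^l .
\]
The two basic unknown functions are $g=g_{-1}$ and $h=h_{-1}$.

\begin{enumerate}
\item \textbf{Region $S_0$.} The balance equations at the states other than $(-1,-1)$ involve only $u$.

\item \textbf{Regions $S_1$ and $S_2$.} Let $T_{kn}(x)=\sum_ip_{i,n-k}(0,k)x^i$, where $p_{i,j}(\cdot)=0$ for $|j|>1$. The balance equations at the states $m\ge0$ of a row $n\le-2$ are equivalent to
\[
g_n=\sum_{k<0}\Big(g_kT_{kn}+u(-1,k)\,p_{1,n-k}(-1,k)-x^{-1}u(0,k)\,p_{-1,n-k}(0,k)\Big).
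\]
With $T=(T_{kn})_{k,n\le-2}$, the matrix $I-T$ is invertible over $\mathbb C(x)$. Otherwise $v=vT$ for some polynomial row vector $v\ne0$. Its coefficients would form a finitely supported array that satisfies the balance equations on its support, contrary to \eqref{zero}. These equations and their analogues in $S_2$ are therefore equivalent to
\begin{equation}\label{strip}
g_n=e_n(x)g+t_n(x),\qquad h_m=\tilde e_m(y)h+\tilde t_m(y)\qquad(m,n<0).
\end{equation}
Here $e_n,\tilde e_m$ are known rational functions and $t_n,\tilde t_m$ are rational functions linear in $u$, with $e_{-1}=\tilde e_{-1}=1$ and $t_{-1}=\tilde t_{-1}=0$. Let $d(x)$ and $\tilde d(y)$ be common denominators for them, independent of $u$ and divisible by $x$ and $y$ respectively.

\item \textbf{Region $S_3$.} Put
\begin{gather*}
\Psi=\sum p_{i,j}x^{i+1}y^{j+1},\qquad R=xy-\Psi,\qquad W_{m,n}=x^{m+1}y^{n+1}\Big(\sum p_{i,j}(m,n)x^iy^j-1\Big),\\
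L=\sum_{m,n<0}u(m,n)W_{m,n}+\sum_{n<0}g_n(x)W_{0,n}+\sum_{m<0}h_m(y)W_{m,0}.
\end{gather*}
The coefficient of $x^{m+1}y^{n+1}$ in $L-RG$ is $(\nu\bP-\nu)(m,n)$. Hence $\nu=\nu\bP$ if and only if $RG=L$. Substitution of \eqref{strip} into $L$ turns this into
\begin{equation}\label{fun}
R\,G=L=A\,g(x)+B\,h(y)+C .
\end{equation}
The functions $A,B,C$ are rational, with poles only where $d(x)\tilde d(y)=0$. The first two are known and $C$ is linear in $u$.
\end{enumerate}

\subsection{Kernel analysis}
Call a pair of positive numbers $(r,s)$ \emph{admissible} if $\kappa:=\Psi(r,s)/(rs)<1$. Since $E_y<0$, we can choose $r,s>1$ so that $(1,s)$ and $(r,s)$ are admissible. By convexity, $(1,t)$ for $1<t\le s$ and $(t,s)$ for $1\le t\le r$ are admissible too. Let
\[
D_1=\{|x|\le r\},\qquad D_2=\{|y|\le s\},\qquad \Sigma=\{(x,y)\in D_1\times D_2:R(x,y)=0\}.
\]
``Holomorphic on a compact set'' will mean holomorphic near it. For a Laurent series put $\|\sum f_kx^k\|_r=\sum|f_k|r^k$.

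\begin{lemma}\label{curve}
Let $(r,s)$ be any admissible pair.
\begin{enumerate}
\item For $|x|=r$ the polynomial $R(x,\cdot)$ has exactly one zero $Y(x)$ in $D_2$, counted with multiplicity. The function $Y$ is holomorphic on this circle, and $\|Y\|_r\le\kappa s$. Symmetrically, there is a zero $X(y)$ for $|y|=s$, with $\|X\|_s\le\kappa r$.
\item We have $dR\ne0$ on $\Sigma$, and $\Sigma$ is a connected compact Riemann surface bounded by the circles $\gamma_1=\{(x,Y(x)):|x|=r\}$ and $\gamma_2=\{(X(y),y):|y|=s\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{acurve}.
\end{proof}

Thus $x$ and $y$ are non-constant on $\Sigma$, and $\omega=dx/R_y=-dy/R_x$ is a holomorphic form without zeros. Write $R=-a(x)y^2+b(x)y-c(x)$. For no $x\in D_1$ does $R(x,\cdot)$ vanish identically, since $\Sigma$ would then contain a disc on which $x$ is constant. So on the compact set
\[
\Sigma_\xi=\{(x,y)\in\Sigma:|b(x)-a(x)y|\le s|a(x)|\}
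\]
we have $a(x)\ne0$, and $\Sigma_\xi$ consists of the points at which $R(x,\cdot)$ has two zeros in $D_2$, with multiplicity. The map $\xi(x,y)=(x,b(x)/a(x)-y)$ exchanges these zeros. It changes the sign of $R_y$, so it preserves the metric $|\omega|$. Define $\Sigma_\eta$ and $\eta$ in the same way, with $x$ and $y$ interchanged. By Lemma~\ref{curve}, $\Sigma_\xi$ misses $\gamma_1$ and $\Sigma_\eta$ misses $\gamma_2$.

The \emph{$\xi$-chain} of $P\in\Sigma$ is the sequence $P,\ \xi P,\ \eta\xi P,\dots$, continued for as long as it stays in $\Sigma$. The \emph{$\eta$-chain} is $P,\ \eta P,\ \xi\eta P,\dots$.

\begin{lemma}\label{chain}
Every chain is finite.
\end{lemma}
\begin{proof}
Let $Z$ be the largest subset of $\Sigma_\xi\cap\Sigma_\eta$ that is invariant under $\xi$ and $\eta$. It is compact, it misses $\partial\Sigma$, and it contains the limit points of any infinite chain. For small $\varepsilon$, both maps are holomorphic at the points within distance $\varepsilon$ of $Z$. They send a path of length less than $\varepsilon$ starting in $Z$ to another such path, which is too short to reach $\partial\Sigma$. So the $\varepsilon$-neighbourhood of $Z$ is invariant, and equals $Z$. Thus $Z$ is open and closed in $\Sigma$, and $Z\neq\Sigma$. Hence $Z$ is empty.
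\end{proof}

The next lemma says that solving \eqref{fun} on $\Sigma$ is enough.

\begin{lemma}\label{converse}
Let $u$ be given, let $g,h$ be meromorphic on $D_1,D_2$, and define $g_n,h_m$ by \eqref{strip}. Suppose that
\begin{enumerate}
\item[(a)] $u$ satisfies the balance equations at the states of $S_0\setminus\{(-1,-1)\}$;
\item[(b)] all $g_n,h_m$ are holomorphic on $D_1,D_2$, with $g_n(0)=u(0,n)$ and $h_m(0)=u(m,0)$;
\item[(c)] $Ag+Bh+C=0$ on $\Sigma$.
\end{enumerate}
Then $G=L/R$ is holomorphic on $D_1\times D_2$, and $u,g_n,h_m,G$ are the data of a multiple of $\pi$. Moreover, neither $A$ nor $B$ vanishes identically on $\Sigma$.
\end{lemma}
\begin{proof}
By (b), the data $u,g_n,h_m$ define an array outside $S_3$. By (a) and \eqref{strip}, it satisfies the balance equations at all states with $\min(m,n)\le-2$. This says that $L$ has no negative powers, so $L$ is holomorphic on $D_1\times D_2$. As $L=0$ and $dR\ne0$ on $\Sigma$, so is $G=L/R$. The Taylor coefficients of $G$ complete the array. It is absolutely summable because $r,s>1$, and it satisfies $RG=L$. Hence it is a multiple of $\pi$.

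If $A$ vanished on $\Sigma$, then $u=0$, $g=x\,d(x)$, $h=0$ would satisfy (a)--(c). This would give a non-zero multiple of $\pi$ that vanishes on $S_0$, which is impossible. The same applies to $B$.
\end{proof}

We now fix the radii. Take $(1,1)$ and the points of $\Sigma$ at which one of $A,B,d,\tilde d$ vanishes, and add the chains of all these points. By Lemmas~\ref{chain} and~\ref{converse} this gives a finite set. Decrease $s$, and then $r$, keeping $r,s>1$ and $(r,s)$ admissible, until no point of the set has $1<|y|\le s$ or $1<|x|\le r$. Let $F$ be the part of the set that remains in $\Sigma$. Then $F$ lies in the closed unit bidisc and contains the chains of its points. Off $F$, the functions $A,B,C$ are holomorphic on $\Sigma$ and $AB\ne0$.

\begin{lemma}\label{cont}
The data of $\pi$ continue holomorphically to $D_1,D_2$ and satisfy (a)--(c).
\end{lemma}
\begin{proof}
See Appendix~\ref{acont}.
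\end{proof}

\subsection{Solution of the functional equation}
By (c), we have to find $g$ and $h$, holomorphic on their discs, such that
\begin{equation}\label{bvp}
g(x)=\Lambda\,h(y)+\mu\quad\text{on }\Sigma,\qquad \Lambda=-B/A,\quad\mu=-C/A .
\end{equation}
By the identity theorem it is the same to impose \eqref{bvp} on any one contour in $\Sigma\setminus F$. This is the non-homogeneous Riemann problem of \cite{D}, before any change of variable.

We first construct a substitute for the Cauchy integral. Let $[\,\cdot\,]_+$ keep the strictly positive powers of a Laurent series. For $f$ holomorphic near $\gamma_1\cup\gamma_2$, consider the equations
\begin{equation}\label{alt}
k_1(x)=\big[f(x,Y(x))-k_2(Y(x))\big]_+,\qquad k_2(y)=\big[f(X(y),y)-k_1(X(y))\big]_+
\end{equation}
for power series $k_1,k_2$ without constant term and of finite norm. Since $\|Y\|_r\le\kappa s$,
\[
\|k_2\circ Y\|_r\le\sum_{j\ge1}|k_{2,j}|(\kappa s)^j\le\kappa\|k_2\|_s,
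\]
and likewise $\|k_1\circ X\|_s\le\kappa\|k_1\|_r$. So \eqref{alt} is a contraction. It has a unique solution $k_1=K_1f$, $k_2=K_2f$, which is linear in $f$ and is obtained by iteration at the rate $\kappa$. The brackets in \eqref{alt} are holomorphic on the circles, so $K_1f$ and $K_2f$ are holomorphic on $D_1$ and $D_2$.

Let $\ind f$ be the pair of winding numbers of $f$ along $\gamma_1$ and $\gamma_2$, as $x$ and $y$ respectively turn anticlockwise. Its two entries add up to the number of zeros minus the number of poles of $f$ in $\Sigma$.

\begin{lemma}\label{split}
Let $f$ be holomorphic on $\Sigma$. Then $f-K_1f-K_2f$ is constant. If $f$ has no zeros and $\ind f=(0,0)$, then $f$ is a constant multiple of $e^{K_1\log f}\,e^{K_2\log f}$, where $\log f$ is chosen on each circle separately.
\end{lemma}
\begin{proof}
Let $\Phi$ be $f-K_1f-K_2f$ in the first case and $fe^{-K_1\log f-K_2\log f}$ in the second. By \eqref{alt}, $\Phi(x,Y(x))$ has no positive powers, so it extends holomorphically to $|x|\ge r$, including $\infty$. The same holds on $\gamma_2$. The maximum of $|\Phi|$ over $\Sigma$ is attained on the boundary, say on $\gamma_1$, and it also bounds the extension to $|x|\geq r$. Hence $|\Phi(x,Y(x))|$ has a local maximum at a point of $|x|=r$. So $\Phi$ is constant near that point, and therefore on $\Sigma$.
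\end{proof}

\begin{lemma}\label{factor}
We have $\Lambda=\phi(x)/\psi(y)$ on $\Sigma$. Each of $\phi,\psi$ is a rational function times the exponential of a function holomorphic on its disc, and their zeros and poles are coordinates of points of $F$.
\end{lemma}
\begin{proof}
Let $P$ be a point whose chains miss $\partial\Sigma$, and let $P_0,\dots,P_k$ be its $\xi$-chain. Form the product of $k+1$ factors
\[
U_P=(x-x(P_0))\,(y-y(P_1))^{-1}\,(x-x(P_2))\,(y-y(P_3))^{-1}\cdots .
\]
For $j<k$ the $j$th linear function vanishes on $\Sigma$ exactly at $P_j$ and $P_{j+1}$, with multiplicity, so it has index $(1,1)$. The last one vanishes only at $P_k$. It has index $(1,0)$ if $k$ is even and $(0,1)$ if $k$ is odd. The product telescopes: $U_P$ has a simple zero at $P$ and no other zero or pole, and $\ind U_P=(1,0)$. The $\eta$-chain gives in the same way a function $V_P$, with the same zero and $\ind V_P=(0,1)$.

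Divide $\Lambda$ by $\prod_{P\in F}U_P^{\operatorname{ord}_P\Lambda}$. The quotient has no zeros or poles, so its index is $(\chi,-\chi)$ for some integer $\chi$. Divide further by $(U_O/V_O)^\chi$, where $O=(1,1)$. Lemma~\ref{split} applies to what is left. Now collect the factors in $x$ and the factors in $y$.
\end{proof}

Let $\mathcal R_\phi$ be the space of rational functions of $x$ that are bounded at infinity and have poles only at zeros of $\phi$, of at most the same orders. Define $\mathcal R_\psi$ likewise. Both spaces are finite-dimensional. For any array $u$ and any $\rho\in\mathcal R_\phi$, $\sigma\in\mathcal R_\psi$, put
\begin{equation}\label{sol}
f=\frac{\mu}{\phi}-\rho+\sigma,\qquad g=\phi\,(\rho+K_1f),\qquad h=\psi\,(\sigma-K_2f),
\end{equation}
and define $g_n,h_m$ by \eqref{strip}. These functions are linear in $(u,\rho,\sigma)$. Their poles have bounded order and lie in fixed finite sets, and those of $f$ lie in $F$. The following conditions are therefore finitely many linear equations for $(u,\rho,\sigma)$.
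\begin{enumerate}
\item The balance equations hold at the states of $S_0\setminus\{(-1,-1)\}$.
\item The principal parts of $f$ on $\Sigma$, of the $g_n$ on $D_1$ and of the $h_m$ on $D_2$ vanish.
\item $g_n(0)=u(0,n)$ and $h_m(0)=u(m,0)$ for $m,n<0$, and $f=K_1f+K_2f$ at the point $(r,Y(r))$.
\item $\sum_{m,n<0}u(m,n)+\sum_{n<0}g_n(1)+\sum_{m<0}h_m(1)-L_y(1,1)/E_y=1$.
\end{enumerate}

\begin{theorem}\label{main}
Let the walk be irreducible and positive recurrent, and assume (H), with the axes named so that $E_y<0$. Then the linear system 1--4 has exactly one solution. For this solution, \eqref{sol} solves the boundary value problem \eqref{bvp}, and $u$, $g_n$, $h_m$ and $G=L/R$ are the probabilities and generating functions of $\pi$.
\end{theorem}
\begin{proof}
Take the data of $\pi$, continued by Lemma~\ref{cont}. By Lemma~\ref{factor}, equation \eqref{bvp} reads $g/\phi-h/\psi=\mu/\phi$. There are unique $\rho\in\mathcal R_\phi$ and $\sigma\in\mathcal R_\psi$ such that
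\[
k_1=g/\phi-\rho,\qquad k_2=\sigma-h/\psi
\]
are holomorphic on the discs and vanish at $0$. Then $f=k_1+k_2$ on $\Sigma$. So $(k_1,k_2)$ solves \eqref{alt}, which gives \eqref{sol} and conditions 1--3. Differentiating $RG=L$ in $y$ at $(1,1)$ gives $G(1,1)=-L_y(1,1)/E_y$. Hence condition 4 says that the total mass is one.

Conversely, take any solution of 1--4. By 2, 3 and Lemma~\ref{split}, $f=K_1f+K_2f$ on $\Sigma$, which is \eqref{bvp}. By Lemma~\ref{converse} we obtain a multiple of $\pi$, and by 4 it is $\pi$. This determines $u,g,h$. It also determines $\rho$ and $\sigma$, because $K_1f$ and $K_2f$ are holomorphic and vanish at $0$.
\end{proof}

The system may contain redundant equations. Eliminating $\rho,\sigma$ and discarding the redundant ones leaves a square non-singular system for the $(N_1+1)(N_2+1)-1$ probabilities $u$.

\section{The Riemann problem in the plane}\label{plane}
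The distribution has now been found. To recover the form of the result given in \cite{D}, we show that the same two tools also produce the contour and the conformal mappings. Our contour may have more than one component.

\begin{theorem}\label{planar}
Under the assumptions of Theorem~\ref{main}, there is a finite union $\mathcal L$ of disjoint smooth Jordan curves that divides the $z$-sphere into open sets $\mathcal L^+$ and $\mathcal L^-$, one on each side of every curve. There are also univalent maps $x(z):\mathcal L^+\cup\mathcal L\to D_1$ and $y(z):\mathcal L^-\cup\mathcal L\to D_2$ with $(x(z),y(z))\in\Sigma\setminus F$ for $z\in\mathcal L$. Thus \eqref{bvp} becomes the Riemann problem
\[
g(x(z))=\Lambda(x(z),y(z))\,h(y(z))+\mu(x(z),y(z)),\qquad z\in\mathcal L,
\]
with smooth data and a non-vanishing coefficient. For $f$ holomorphic on $\Sigma$, the functions $(K_1f)(x(z))$ on $\mathcal L^+$ and $-(K_2f)(y(z))$ on $\mathcal L^-$ differ by constants from
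\[
\frac1{2\pi i}\int_{\mathcal L}\frac{f(x(t),y(t))}{t-z}\,dt .
\]
\end{theorem}
\begin{proof}
\emph{The contour.} For $P\in\Sigma$ with $\xi$-chain $P_0,\dots,P_k$, form the sum of $k+1$ terms
\[
\delta_1(P)=(r-|x(P_0)|)+(s-|y(P_1)|)+(r-|x(P_2)|)+\cdots .
\]
Define $\delta_2$ symmetrically from the $\eta$-chain. When $P$ moves slightly, a chain cannot get longer. It can only lose a last point on $\partial\Sigma$ whose term is zero. So $\delta=\delta_1-\delta_2$ is continuous. It is negative on $\gamma_1$ and positive on $\gamma_2$, and
\[
\delta+\delta\circ\xi=2(r-|x|)>0\ \text{ on }\Sigma_\xi,\qquad \delta+\delta\circ\eta=-2(s-|y|)<0\ \text{ on }\Sigma_\eta .
\]
These strict inequalities survive a small perturbation. We may therefore take $\delta$ smooth, with $0$ as a regular value, and such that $\Gamma=\{\delta=0\}$ misses $F$. By the inequalities, $x$ is univalent near $\{\delta\le0\}$ and $y$ is univalent near $\{\delta\ge0\}$. Put
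\[
\Omega_1=D_1\setminus x(\{\delta\le0\}),\qquad \Omega_2=D_2\setminus y(\{\delta\ge0\}).
\]
These open sets are bounded by $x(\Gamma)$ and $y(\Gamma)$. Near $\Gamma$ they correspond to the sides $\delta>0$ and $\delta<0$. Gluing their closures along $\Gamma$, with charts from $\Sigma$ at the seam, gives a compact Riemann surface $\mathcal X$, possibly disconnected.

\emph{The coordinate.} Regard each point of $\Sigma$ as an edge joining its two coordinates, which are vertices in the disjoint union of $D_1$ and $D_2$. For almost every $P$, the chains of $P$ miss $\Gamma$, $\partial\Sigma$ and the finitely many fixed points of $\xi$ and $\eta$. By Lemma~\ref{chain} they then form a finite path. Moreover $U_P/V_P=\alpha_P(x)/\beta_P(y)$, where the polynomials $\alpha_P,\beta_P$ have simple zeros at the vertices of this path. Choose two such points $P,Q$ on different paths. The function $\alpha_P\beta_Q/(\alpha_Q\beta_P)$ has no zeros or poles on $\Sigma$ and has index $(0,0)$. By Lemma~\ref{split} there are $k_1,k_2$, holomorphic on the discs, such that
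\[
z:=e^{-k_1(x)}\frac{\alpha_P(x)}{\alpha_Q(x)}=e^{k_2(y)}\frac{\beta_P(y)}{\beta_Q(y)}\quad\text{on }\Sigma .
\]
The two expressions define a meromorphic function on $\mathcal X$ that is nowhere locally constant. Its zeros are the vertices of the path of $P$ that lie in $\Omega_1$ or $\Omega_2$. Each edge excludes one vertex: its $x$-end if $\delta<0$, and its $y$-end if $\delta>0$. By univalence, different edges exclude different vertices. A path has one more vertex than it has edges, so $z$ has exactly one zero, and this zero is simple. Hence $\mathcal X$ is connected and $z$ maps it conformally onto the sphere.

Take $\mathcal L=z(\Gamma)$, $\mathcal L^+=z(\Omega_1)$ and $\mathcal L^-=z(\Omega_2)$, with $\mathcal L$ oriented as the boundary of $\mathcal L^+$. Let $x(z),y(z)$ be the inverse maps. By Lemma~\ref{split}, the pair $(K_1f,-K_2f)$ jumps across $\mathcal L$ by $f$ plus a constant. The Cauchy integral jumps by $f$, so Liouville's theorem gives the last assertion.
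\end{proof}

In this variable \eqref{sol} has the familiar shape of \cite[Section~3.3]{D}: a canonical factor times the sum of a Cauchy integral and a term with finitely many constants.

\section{Application: the adaptive ALOHA network}\label{aloha}
In the network of \cite[Section~5]{D}, let $a_k,\lambda_k\in(0,1)$ be the transmission and arrival probabilities of user $k$ in $S_3$, and write $\bar t=1-t$. Then
\[
p_{-1,0}=a_1\bar a_2\bar\lambda_1\bar\lambda_2>0,\qquad p_{0,-1}=a_2\bar a_1\bar\lambda_1\bar\lambda_2>0,\qquad (E_x,E_y)=(\lambda_1-a_1\bar a_2,\ \lambda_2-a_2\bar a_1).
\]
So (H) holds whenever the drift is non-zero, and Theorem~\ref{main} applies if the chain is irreducible and positive recurrent. This includes the regimes in which one drift is zero or positive. Although $p_{-1,-1}=0$, no separate Riemann--Hilbert problem is needed.

\section{Conclusion}
Under (H), the stationary distribution of an irreducible, positive recurrent, partially homogeneous walk follows from a finite product, the contraction \eqref{alt} and a uniquely solvable finite linear system. The conformal mappings on which the earlier proof rests are a consequence of this solution. The argument does not cover zero drift, for which there is no admissible pair, or the other degenerate step sets excluded by (H).

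\appendix
\section{Auxiliary proofs}
\subsection{One of the drifts is negative}\label{adrift}
Suppose that $E_x>0$ and $E_y\ge0$; the other case is symmetric. Start at $(m,0)$, let $\tau$ be the exit time from $S_3$, and let $H$ be the second coordinate at that time. Positive recurrence gives $\mathbb E\tau<\infty$, so $\mathbb E(H+1)\ge1$ by Wald's identity. Now $H+1\le\tau+1$, and $H+1=0$ unless the exit is to the left. In that case $\tau>m$, and the first $\tau$ horizontal steps have a negative sum. By Chernoff's bound, $k$ independent such steps have a negative sum with probability at most $\theta^k$, for some $\theta<1$. Thus $1\le\sum_{k>m}(k+1)\theta^k$, which is false for large $m$.

\subsection{Proof of Lemma \ref{curve}}\label{acurve}
On the torus $|x|=r$, $|y|=s$ we have $|\Psi|\le\kappa|xy|$. Rouch\'e's theorem gives the unique simple zero $Y(x)$, which is therefore holomorphic. The map $y\mapsto\Psi(x,y)/x$ has non-negative coefficients and sends Laurent series of norm at most $s$ to series of norm at most $\kappa s$. Its iterates from $0$ increase coefficientwise, so they converge in norm to a fixed point. This fixed point is $Y$, which proves part 1.

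\emph{Smoothness.} The polynomials $a,c$ have non-negative coefficients, and $b=(1-p_{0,0})x-p_{-1,0}-p_{1,0}x^2$. Admissibility says that $b(r)>a(r)s+c(r)/s$. Hence $|b|^2\ge b(r)^2>4|ac|$ on $|x|=r$. By Rouch\'e's theorem $b$ has one zero $x_0$ in $D_1$, and
\[
\Delta(x)=b^2-4ac=R_y^2+4aR
\]
has two. As $b(0)\le0<b(r)$, we have $x_0\in[0,r)$, and so $\Delta(x_0)\le0$.

Suppose that $R=R_x=R_y=0$ at $(x,y)\in\Sigma$. Then $x$ is a double zero of $\Delta$. It is thus the only zero in $D_1$, it is real, and $\Delta>0$ on the rest of $[-r,r]$. So $x=x_0\ge0$, and by symmetry $y\ge0$. Now $0=-R=a(x_0)y^2+c(x_0)$ gives $c(x_0)=0$. By (H), $c\not\equiv0$, so $x_0=0$. Then $p_{-1,-1}=c(0)=0$ and $p_{-1,0}=-b(0)=0$. By symmetry $p_{0,-1}=0$, which contradicts (H).

\emph{Connectedness.} By part 1 the boundary of $\Sigma$ is $\gamma_1\cup\gamma_2$. Every component meets it, by the maximum principle for $x$ and $y$. If $\gamma_1$ and $\gamma_2$ were in different components, Stokes' theorem would give $\int_{\gamma_1}\omega=0$. But by the residue theorem,
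\[
\frac1{2\pi i}\int_{\gamma_1}\omega=\frac1{(2\pi i)^2}\oint_{|x|=r}\oint_{|y|=s}\frac{dy\,dx}{R}.
\]
This is the mean of $(1-\Psi/(xy))^{-1}$ over the torus, which has positive real part.\qed

\subsection{Proof of Lemma \ref{cont}}\label{acont}
The generating functions of $\pi$ are continuous on the closed unit bidisc. By \eqref{fun}, $Ag+Bh+C=0$ at the points of $\Sigma\setminus F$ with $|x|,|y|\le1$. Let $q(y)$ be a power of $\prod_{P\in F}(y-y(P))$ so high that $qA/B$ and $qC/B$ are holomorphic on $\Sigma$ and vanish on $F$. Then
\[
J=-(qA/B)\,g(x)-qC/B
\]
is continuous on $\Sigma\cap\{|x|\le1\}$, and it equals $q(y)h(y)$ where also $|y|\le1$.

Apply Lemma~\ref{curve}(1) to the pairs $(1,t)$, $1<t\le s$. It shows that $X(y)$ is holomorphic near $1<|y|\le s$, with $|X(y)|<1$. So $J(X(y),y)$ is holomorphic there. As $y$ tends to a point $y_0$ of the unit circle, $(X(y),y)$ accumulates only at points where $J=q(y_0)h(y_0)$. By Morera's theorem, $J(X(y),y)$ continues $qh$ to $D_2$. The zeros of $q$ lie in $|y|\le1$, and $h$ is bounded there, so $h$ is holomorphic on $D_2$.

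The pairs $(t,s)$, $1\le t\le r$, show that $Y(x)$ is holomorphic on $1\le|x|\le r$, with $|Y|<s$. On $|x|=1$ we have $|Y|\le1$, by the pairs $(1,t)$ as $t\downarrow1$. Hence $-(Bh+C)/A$, evaluated at $(x,Y(x))$, is meromorphic on this annulus and has no poles in $|x|>1$. It agrees with $g$ on the unit circle, apart from finitely many points. Clearing the poles and using Morera's theorem as before, we continue $g$ holomorphically to $D_1$. Condition (c) now holds on $\gamma_1$, and hence on $\Sigma$.

Finally, $d$ has no zero in $1<|x|\le r$, since $(x,Y(x))\notin F$ there. Likewise $\tilde d$ has no zero in $1<|y|\le s$. So \eqref{strip} continues the $g_n$ and $h_m$. They have no poles in the closed unit discs, where they are bounded. This gives (b), and (a) is part of $\pi=\pi\bP$.\qed

\end{document}
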